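# A Short Proof of Square-root Regret for Stackelberg Learning with Payment

Claude

*Autonomous unpublished manuscript*

## Abstract

An agent that best responds has no reason to help its partner explore, even when the two share a reward. Yan and Zhang [2025] showed that payment removes this obstacle: in cooperative Stackelberg Markov games, their algorithm UCB-VI-FP has regret of order $T^{1/2}$, and this order is optimal. In this paper, we give a shorter proof of this theorem. One backward induction places the leader's value estimate between the optimal value and the follower's paid value, so that regret is at most a multiple of the total payment. The argument applies to the algorithm as printed and to every tie-breaking rule. We include a proof of the lower bound and account for the logarithm suppressed in the original statement. We also reduce their NP-hardness proof for general-sum games to a single inequality.

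## 1 Introduction

A business that deploys an agent can learn only from the situations that its counterpart chooses to enter. A counterpart who knows the environment will avoid situations in which the agent performs badly, and those are where data is needed. Yan and Zhang [2025] model this as a Stackelberg Markov game. They show that learning can take exponentially many episodes without payment, even under a common reward. Their main positive result, Theorem 6.4, is that paying exploration bonuses to the follower gives $T^{1/2}$ regret, which is tight.

Their proof works with three MDPs: the true one, an empirical one and a subsidized one. Two backward inductions compare these MDPs under every pair of policies, and a further chain of maximizations connects the comparisons to the policies actually played. This raises a question: how much of that structure does the theorem need?

**Contributions:** Table 1 lists the results that we reprove.

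1. Our main contribution is a proof of their Theorem 6.4 in three short steps: a union bound, one induction and a count of visits. The induction is applied directly to the table that the algorithm computes. No policy is evaluated in an empirical MDP, and no comparison over all policy pairs is needed.
2. We make the rate precise. The algorithm's confidence parameter has to grow with $T$, so the original $O(T^{1/2})$ suppresses a logarithm. If the parameter decreases with the visit count, the same induction gives $O(T^{1/2})$ with no logarithm of $T$.
3. We prove their hardness theorem for planning without the case analysis of optimal payments.

| Result | Yan and Zhang | Here | Key step |
|---|---|---|---|
| $T^{1/2}$ regret under trajectory payment, tight | Theorem 6.4 | Theorem 5.3, Proposition 5.4 | $V^*\le V^k\le W^k$ |
| $T^{2/3}$ regret under upfront payment | Theorem 6.5 | Corollary 5.5 | the same |
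| NP-hardness of planning | Theorem 4.2 | Theorem 4.1 | the follower's outside option |

Table 1: Results reproved in this paper.

## 2 Formulation

### 2.1 Stackelberg Markov Game

The finite state space $S$ is a disjoint union of nonempty layers $S_1,\dots,S_H$. An episode starts at a random state of $S_1$ and advances one layer per step. After layer $H$ it enters a terminal state, at which every value function is zero. The leader and follower have finite action sets $A$ and $B$. We write $x=(s,a,b)$ for a *triple* and $D=|S||A||B|$ for the number of triples.

The transition kernel is $P$, and $Pv(x)=\sum_{s'}P(s'\mid x)v(s')$. The leader's and follower's mean rewards are $r^L(x),r^F(x)\in[-1,1]$. Policies are Markov and may be randomized. For a leader policy $\pi$, a follower policy $\mu$ and a function $f$ on triples, let
$$J^{\pi,\mu}(f)=\mathbb E^{\pi,\mu}\sum_{h=1}^H f(x_h).$$

The game is *cooperative* if $r^L=r^F=r$. In the learning problem, the leader knows neither $r$ nor $P$. It observes the triples visited, and each visit to $x$ reveals a fresh sample $(R,s')$, where $R\in[-1,1]$ has mean $r(x)$ and $s'\sim P(\cdot\mid x)$.

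### 2.2 Payment Settings

The leader commits to a policy $\pi$ and a payment function $\beta\ge0$ on triples. The follower then chooses $\mu$ to maximize $J^{\pi,\mu}(r^F+\beta)$. Each unit of payment costs the leader $\kappa>0$.

**Trajectory Payment:** The leader's payoff is $J^{\pi,\mu}(r^L-\kappa\beta)$.

**Upfront Payment:** The leader's payoff is $J^{\pi,\mu}(r^L)-\kappa\sum_x\beta(x)$.

For planning, the follower breaks ties in the leader's favor, as in the source paper. For learning, ties may be broken arbitrarily.

## 3 Related Works

**Learning with Payment:** The closest work is Yan and Zhang [2025], which contains the only earlier proofs of these results that we know. The model, the algorithm and the idea of charging regret to payment through the follower's best response are theirs. So are the hard planning instances and the explore-then-replay scheme for upfront payment. What differs here is the analysis. In bandits, Wang and Huang [2018] study compensation for myopic agents, Scheid et al. [2024] study learning to incentivize an informed agent, and Zhao et al. [2023] show that an omniscient follower can obstruct cooperative learning.

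**Optimism in Reinforcement Learning:** Our probabilistic ingredients are standard. Testing the empirical model against the fixed function $V^*$ follows Azar et al. [2017]. The union bound over sign vectors follows Weissman et al. [2003], and the visit count follows Jaksch et al. [2010]. The lower bound is Le Cam's two-point method [Tsybakov, 2009], applied to a bandit in the usual way [Lattimore and Szepesvári, 2020]. The count-dependent logarithm and its dyadic analysis come from MOSS [Audibert and Bubeck, 2009]. Zamir et al. [2026] use MOSS-style bonuses to remove logarithms from single-agent episodic regret, with much sharper dependence on the size of the MDP than we seek.

**Computing Optimal Commitments:** Letchford and Conitzer [2010] prove hardness results for commitment in sequential games without payment. Sauerberg and Oesterheld [2024] study joint commitment to strategies and transfers in normal-form and Bayesian games.

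## 4 Planning in General-sum Games

Why does payment fail to make planning easy? The original reduction first brings an optimal payment scheme into a normal form, checking each case under both payment settings. We use only that the expected payment must cover the follower's loss relative to opting out. The proof is in Appendix A, and the rest of the paper is independent of it.

**Theorem 4.1.** *Fix a rational $\kappa>0$. Computing an optimal leader policy and payment is NP-hard in Markov games with deterministic transitions, under both trajectory and upfront payment.*

## 5 Learning in Cooperative Games with Payment

We now turn to the main theorem. Proofs for this section are in Appendix B.

### 5.1 Regret Guarantees under Trajectory Payment

**Learning protocol:** In episode $k$, the leader commits to $(\pi^k,\beta^k)$ and the follower plays a best response $\mu^k$. Write $J^k=J^{\pi^k,\mu^k}$.

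Let $V^*(s)=\max_{a,b}(r+PV^*)(s,a,b)$ be the jointly optimal value, and let $J^*=\mathbb E\,V^*(s_1)$. In either payment setting, the leader's optimal payoff is $J^*$. It cannot be larger because payments are nonnegative, and the leader attains it by playing its half of a jointly optimal pair and paying nothing. The Stackelberg regret under trajectory payment is therefore
$$\mathcal R(T)=\sum_{k=1}^T\big(J^*-J^k(r-\kappa\beta^k)\big).$$

Fix a parameter $c$, and define the widths
$$w_n=cH/\sqrt n\quad(n\ge1),\qquad w_0=w_1 .$$

---

**Algorithm 1** UCB-VI-FP [Yan and Zhang, 2025, Algorithm 2]

For each episode $k=1,\dots,T$:

1. Let $N(x)$ be the number of earlier visits to $x$, and put $w(x)=w_{N(x)}$. Let $\bar r$ and $\hat P$ be the empirical reward and kernel, both zero at unvisited triples.
2. Going backward through the layers, compute
$$Q^k=\min\{H,\ \bar r+\hat PV^k+w\},\qquad V^k(s)=\max_{a,b}Q^k(s,a,b).$$
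3. Commit to $\pi^k(s)\in\arg\max_a\max_bQ^k(s,a,b)$ and $\beta^k=2\sqrt{|S|}\,w$, and record the trajectory.

---

The source does not specify the case $N(x)=0$. For $c\ge1$, our convention keeps $Q^k(x)$ at its initial value $H$ there.

For each triple, draw $T$ independent samples in advance, and let the $n$th visit use the $n$th sample. This does not change the law of the interaction. Let
$$e_n(x,v)=(\bar r+\hat Pv-r-Pv)(x)$$
be the error of the estimates formed from the first $n$ samples at $x$.

**Lemma 5.1.** *Let $\delta\in(0,1]$ and $c\ge\sqrt{8\log(3DT/\delta)}$. With probability at least $1-\delta$, for all triples $x$, all $0\le n\le T$ and all $v\in[-H,H]^S$,*
$$-e_n(x,V^*)\le w_n\qquad\text{and}\qquad e_n(x,v)\le\sqrt{|S|}\,w_n. \tag{1}$$

The follower's own problem in episode $k$ has the Bellman equation
$$W^k(s)=\max_b\,(r+\beta^k+PW^k)(s,\pi^k(s),b).$$
Every best response satisfies $J^k(r+\beta^k)=\mathbb E_{s_1}W^k(s_1)$. The key lemma says that the follower, once paid, does at least as well as the joint optimum.

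**Lemma 5.2.** *If (1) holds, then $V^*\le V^k\le W^k$ in every episode $k$.*

The two players' payoffs differ by exactly $(1+\kappa)J^k(\beta^k)$. Hence it remains only to add up the payments.

**Theorem 5.3** (Yan and Zhang, Theorem 6.4). *Let $\Gamma=\sqrt{H^3|S|^2|A||B|T}$.*

*(a) With $c$ and $\delta$ as in Lemma 5.1, UCB-VI-FP satisfies, in every cooperative game,*
$$\mathbb E\,\mathcal R(T)\le4(1+\kappa)c\,\Gamma+2HT\delta .$$
*Also, with probability at least $1-2\delta$,*
$$\mathcal R(T)\le(1+\kappa)c\,\Big(4\Gamma+H^2\sqrt{2|S|T\log(1/\delta)}\Big).$$

*(b) For every $T$, there are two cooperative games such that every algorithm has $\mathbb E\,\mathcal R(T)\ge 3\sqrt T/32$ on at least one of them.*

Take $\delta=1/T$ and the smallest admissible $c$. Since $H\le|S|$, both bounds in (a) are $\tilde O((1+\kappa)\Gamma)$. This is the dependence on $H,|S|,|A|,|B|,T$ obtained in the original proof.

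Working with $V^k$ also removes a mismatch between the algorithm and its analysis. The original proof treats an untruncated empirical MDP with bonus $\beta^k/2$, whereas the printed algorithm truncates at $H$ and uses the bonus $w$. That proof also needs its value functions to be bounded by $H$, which can fail once untruncated bonuses are added. Our $V^k$ is bounded by construction. Our proof applies unchanged to any bonus between $w$ and $\beta^k/2$ in Step 2.

### 5.2 The Logarithmic Factor

Can $c$ be a constant independent of $T$? It cannot. Take $H=|S|=|B|=1$. Let action 1 give reward $\pm1$ with mean $1/2$, let action 2 give reward $0$, and put $n=\lfloor c^2\rfloor+1$. With probability $4^{-n}$, the first $n$ samples of action 1 are all $-1$. Its $Q$-value is then negative after $n$ plays, so it is never played again. Thus $\mathbb E\,\mathcal R(T)\ge4^{-n}(T-n)/2$.

The original $O(T^{1/2})$ must therefore be read as suppressing the growth of $c$. The rate does hold literally if $c$ may depend on the visit count.

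**Proposition 5.4.** *Run UCB-VI-FP with $w_n=c_nH/\sqrt n$ and $w_0=w_1$, where $c_n=4\sqrt{\log(4DT/n)}$. Then*
$$\mathbb E\,\mathcal R(T)\le48(1+\kappa)\sqrt{\log(4D^2)}\;\Gamma+38H^2\sqrt T=O(T^{1/2}).$$

### 5.3 Upfront Payment

Combining this with the explore-then-replay scheme of Yan and Zhang recovers their Theorem 6.5.

**Corollary 5.5.** *In cooperative games with upfront payment, there is an algorithm with expected regret $O(T^{2/3})$.*

## 6 Discussion

The main theorem rests on two one-step inequalities. The bonus must cover the amount by which the empirical model underestimates a backup of $V^*$. The payment must cover the bonus, together with the amount by which the model overestimates a backup of $V^k$. The leader never needs to predict the follower's policy.

**Future Work:** The factor $\sqrt{|S|}$ in the payment arises only because the second inequality in (1) is uniform in $v$. Can smaller payments attain the single-agent minimax dependence on $|S|$?

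**Limitations:** We retain the assumptions that the follower best responds exactly and that its actions are observed. We do not revisit the source's other results, including its lower bounds without payment.

## References

- J.-Y. Audibert and S. Bubeck. Minimax policies for adversarial and stochastic bandits. *COLT*, 2009.
- M. G. Azar, I. Osband, and R. Munos. Minimax regret bounds for reinforcement learning. *ICML*, 2017.
- K. Azuma. Weighted sums of certain dependent random variables. *Tôhoku Mathematical Journal*, 19:357–367, 1967.
- W. Hoeffding. Probability inequalities for sums of bounded random variables. *Journal of the American Statistical Association*, 58:13–30, 1963.
- T. Jaksch, R. Ortner, and P. Auer. Near-optimal regret bounds for reinforcement learning. *JMLR*, 11:1563–1600, 2010.
- R. M. Karp. Reducibility among combinatorial problems. In *Complexity of Computer Computations*, 1972.
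- T. Lattimore and C. Szepesvári. *Bandit Algorithms*. Cambridge University Press, 2020.
- J. Letchford and V. Conitzer. Computing optimal strategies to commit to in extensive-form games. *EC*, 2010.
- N. Sauerberg and C. Oesterheld. Computing optimal commitments to strategies and outcome-conditional utility transfers. *AAMAS*, 2024.
- A. Scheid, D. Tiapkin, E. Boursier, A. Capitaine, E. M. El Mhamdi, É. Moulines, M. I. Jordan, and A. Durmus. Incentivized learning in principal-agent bandit games. arXiv:2403.03811, 2024.
- A. B. Tsybakov. *Introduction to Nonparametric Estimation*. Springer, 2009.
- S. Wang and L. Huang. Multi-armed bandits with compensation. arXiv:1811.01715, 2018.
- T. Weissman, E. Ordentlich, G. Seroussi, S. Verdú, and M. J. Weinberger. Inequalities for the $L_1$ deviation of the empirical distribution. HP Labs technical report, 2003.
- T. Yan and C. Zhang. Stackelberg learning with outcome-based payment. *NeurIPS*, 2025.
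- G. Zamir, V. Boone, M. Zurek, and Y. Chen. Closing the log gap: Minimax-optimal regret for episodic RL. arXiv:2610.40165, 2026.
- G. Zhao, B. Zhu, J. Jiao, and M. I. Jordan. Online learning in Stackelberg games with an omniscient follower. *ICML*, 2023.

## A Proofs for Planning in General-sum Games

*Proof of Theorem 4.1.* Let $v_1,\dots,v_n$ be positive integers with sum $2Z$, and write $v(I)=\sum_{i\in I}v_i$. Deciding whether $v(I)=Z$ for some $I$ is the NP-complete problem PARTITION [Karp, 1972].

**Setup:** We use the game of Yan and Zhang, written with simultaneous moves. Rewards are listed as (leader, follower). At the first step, the follower either *opts out*, with rewards $(0,-2Z/\kappa)$ and zero rewards afterward, or *enters*, with rewards $(0,0)$. After entry, play passes through $s_1,\dots,s_n$ regardless of the actions. The rewards at $s_i$ are:

| | follower takes $i$ | follower skips $i$ |
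|---|---|---|
| leader is strict | $(v_i,\,-2v_i/\kappa)$ | $(0,\,-2v_i/\kappa)$ |
| leader is lenient | $(v_i,\,-2v_i/\kappa)$ | $(0,\,0)$ |

Scaling all rewards and payments by one positive factor puts the rewards in $[-1,1]$ without changing the problem.

Given a commitment, backward induction that maximizes the follower's payoff first and the leader's second yields a deterministic best response favoring the leader. It also evaluates the commitment in polynomial time. So it suffices to show that the optimal payoff is $Z$ if a partition exists, and is less than $Z$ otherwise.

**Upper bound:** Fix any commitment and such a response. If the follower opts out, the leader gets at most $0<Z$. Otherwise the follower takes some set $I$ and receives an expected payment $p\ge0$. Entering must be at least as good as opting out, so $p-2v(I)/\kappa\ge-2Z/\kappa$. No triple is visited twice in an episode, so the leader's cost is at least $\kappa p$ in either payment setting. Its payoff is therefore at most
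$$v(I)-\kappa p\ \le\ v(I)-2\max\{0,\,v(I)-Z\}\ =\ Z-|v(I)-Z|.$$
This is at most $Z$, and at most $Z-\frac12$ if there is no partition.

**Attainment:** Suppose that $v(I)=Z$. Let the leader pay nothing and be strict exactly on $I$. Entering and taking $I$ gives the follower $-2Z/\kappa$, which no other policy exceeds. This best response gives the leader $Z$. ∎

## B Proofs for Learning in Cooperative Games

The only probabilistic result we cite is the maximal form of the Hoeffding–Azuma inequality [Hoeffding, 1963, Azuma, 1967]. Suppose that, conditionally on the past, each of $X_1,\dots,X_n$ has mean zero and lies in an interval of length $L$. Then for $t>0$,
$$\Pr\Big(\max_{j\le n}\,(X_1+\dots+X_j)\ge t\Big)\le\exp\Big(-\frac{2t^2}{nL^2}\Big). \tag{2}$$

### B.1 The Upper Bound

*Proof of Lemma 5.1.* For $n=0$, we have $|e_0|\le2H\le w_0$. Let $n\ge1$. Since $e_n(x,v)$ is affine in $v$, it suffices to check the second inequality at the $2^{|S|}$ vertices of $[-H,H]^S$. For a vertex $v$, or for $v=V^*$, the error is a centered average of $n$ independent variables $R+v(s')\in[-2H,2H]$. Put $q=e^{-c^2/8}\le\frac13$. By (2) and a union bound, (1) fails with probability at most
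$$DT\big(q+2^{|S|}q^{|S|}\big)\le3DTq\le\delta. \qquad∎$$

*Proof of Lemma 5.2.* We have $|V^k|\le H$, by truncation and because $\bar r\ge-1$. The claim holds at the terminal state. Suppose that it holds on layer $h+1$. At every triple of layer $h$,
$$r+PV^*\ \le\ \bar r+\hat PV^*+w\ \le\ \bar r+\hat PV^k+w\ \le\ r+PV^k+\beta^k\ \le\ r+PW^k+\beta^k .$$
The first and third inequalities follow from (1) and $(1+\sqrt{|S|})w\le\beta^k$. The other two follow from the induction hypothesis. The leftmost term is at most $H$, so truncating the middle term at $H$ gives
$$r+PV^*\le Q^k\le r+\beta^k+PW^k.$$
By the choice of $\pi^k$, for every $s\in S_h$,
$$V^*(s)\le\max_{a,b}Q^k(s,a,b)=V^k(s)=\max_bQ^k(s,\pi^k(s),b)\le W^k(s). \qquad∎$$

*Proof of Theorem 5.3(a).* By linearity of $J^k$,
$$\mathcal R(T)=\sum_{k=1}^T\big(J^*-J^k(r+\beta^k)\big)+(1+\kappa)\sum_{k=1}^TJ^k(\beta^k). \tag{3}$$
The first sum is always at most $2HT$. By Lemmas 5.1 and 5.2, it is nonpositive with probability at least $1-\delta$.

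Let $Y_k$ be the payment actually received in episode $k$. Its conditional mean at the start of that episode is $J^k(\beta^k)$. Let $n_x$ be the final visit count of $x$, so that $\sum_xn_x=HT$. Since $\sum_{j<n}w_j\le2cH\sqrt n$, Cauchy–Schwarz gives, on every sample path,
$$\sum_kY_k=2\sqrt{|S|}\sum_x\sum_{j<n_x}w_j\le4cH\sqrt{|S|}\sum_x\sqrt{n_x}\le4cH\sqrt{|S|DHT}=4c\,\Gamma. \tag{4}$$
Taking expectations in (3) proves the first bound.

For the second, note that $0\le Y_k\le2cH^2\sqrt{|S|}$. By (2), with probability at least $1-\delta$,
$$\sum_k\big(J^k(\beta^k)-Y_k\big)\le cH^2\sqrt{2|S|T\log(1/\delta)}.$$
Combine this with (3) and (4). ∎

### B.2 The Lower Bound

*Proof of Theorem 5.3(b).* Let $H=|S|=|B|=1$ and $\varepsilon=1/(2\sqrt T)$. In game $M_\pm$, action 1 gives a reward in $\{-1,1\}$ with mean $\pm\varepsilon$, and action 2 gives $0$. Payment only adds to the regret.

Let $z\in\{-1,1\}^T$ list the rewards that action 1 would give in the $T$ episodes, and let $p_\pm$ be its law in $M_\pm$. Given $z$, the probability $q_k(z)$ of playing action 1 in episode $k$ is the same in both games. The two expected regrets therefore sum to at least
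$$\varepsilon\sum_{k,z}\big[p_+(z)(1-q_k(z))+p_-(z)q_k(z)\big]\ \ge\ \varepsilon T\sum_z\min(p_+,p_-).$$
By Cauchy–Schwarz and $\sum_z\max(p_+,p_-)\le2$,
$$2\sum_z\min(p_+,p_-)\ \ge\ \Big(\sum_z\sqrt{p_+p_-}\Big)^2=(1-\varepsilon^2)^T\ \ge\ \tfrac34 .$$
So the two expected regrets sum to at least $3\sqrt T/16$. ∎

This completes the proof of the main theorem.

### B.3 Extensions

*Proof of Proposition 5.4.* Let $\eta\ge0$ be the least number such that all the inequalities (1) hold with $\eta$ added to their right sides. Each step of the induction in Lemma 5.2 now loses at most $\eta$ on each side, so $V^*-H\eta\le V^k\le W^k+H\eta$. The first sum in (3) is thus at most $2HT\eta$.

**Bounding the slack:** The case $n=0$ needs no slack, since $w_0\ge2H$. Group the other counts into blocks $m\le n<2m$, where $m=1,2,4,\dots$ and $m\le T$. Put $q_m=e^{-c_{2m}^2/16}=m/(2DT)\le\frac12$.

Fix a triple and one of the test functions in the proof of Lemma 5.1. Let $\sigma=1$ for $V^*$ and $\sigma=\sqrt{|S|}$ for a vertex. A violation by more than $t$ within the block makes a centered sum of at most $2m$ terms exceed $\sigma c_{2m}H\sqrt m+mt$. By (2), this has probability at most $q_m^{\sigma^2}e^{-mt^2/(16H^2)}$. The same union bound as before gives
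$$\mathbb E\,\eta\le\sum_m3Dq_m\int_0^\infty e^{-mt^2/(16H^2)}\,dt=\frac{3\sqrt\pi H}{T}\sum_m\sqrt m\le\frac{19H}{\sqrt T}.$$

**Bounding the payments:** From $\log y\le\sqrt y$, we get
$$c_n\le4\sqrt{\log(4D^2)}+4\big(T/(Dn)\big)^{1/4}.$$
Consequently,
$$\sum_{j<n}w_j\le8H\sqrt{n\log(4D^2)}+16H(Tn/D)^{1/4}.$$
By concavity, $\sum_x\sqrt{n_x}\le\sqrt{DHT}$ and $\sum_xn_x^{1/4}\le D^{3/4}(HT)^{1/4}$. As in (4),
$$\sum_kY_k\le\big(16\sqrt{\log(4D^2)}+32\big)\Gamma\le48\sqrt{\log(4D^2)}\,\Gamma .$$
Taking expectations in (3) finishes the proof. ∎

*Proof of Corollary 5.5.* Proposition 5.4 remains true if each payment is capped at $2H$. Indeed, at a capped triple, the upper inequality in the induction holds outright, because $Q^k\le H\le r+2H+PW^k$. The bound on total payment also still holds.

Run this capped algorithm for $m=\lceil T^{2/3}\rceil$ episodes, with $m$ in place of $T$. The upfront payments cost at most $2\kappa HDm$, and
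$$\mathbb E\sum_{k\le m}\big(J^*-J^k(r)\big)=O(\sqrt m).$$
In each remaining episode, choose $k\le m$ uniformly at random, commit to $\pi^k$ and pay nothing. The follower could still play $\mu^k$, so its best response earns a common return of at least $J^k(r)$. The expected regret is therefore at most $2\kappa HDm+(T/m)\,O(\sqrt m)=O(T^{2/3})$. ∎
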